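# The Complexity of Computing the Local Curvature in Composite Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the cost of computing the local curvature of a smooth composite optimization problem, i.e., the smallest $M$ for which the composite gradient step with stepsize $1/M$ passes the usual descent test. Let $\kappa$ be the ratio of the gradient Lipschitz constant to a known lower bound on the local curvature. For a convex problem with no composite term, bisection gives a constant-factor approximation in $\mathcal O(\log\log\kappa)$ oracle calls. It is shown that the optimal number of calls is $\Theta(\kappa^{1/4})$ under a ball constraint, $\Theta(\kappa^{1/3})$ under box constraints or an $\ell_1$ penalty, and $\Theta(\kappa^{1/2})$ for a general composite term. A tight bound is also given for nonconvex problems. Finally, for a strongly convex quadratic over an explicit polytope, both the local curvature and the exact line search along the projection arc are NP-hard to approximate, and the exponent $1/2$ cannot be improved under the strong exponential time hypothesis.

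## 1 Introduction

This paper concerns the choice of stepsize in first-order methods for the smooth composite optimization (SCO) problem
$$\min\{\phi(z):=f(z)+h(z): z\in\mathbb R^n\},\tag{1}$$
where $f$ is a possibly nonconvex function with an $L$-Lipschitz gradient and $h$ is a closed proper convex function.

Composite gradient methods, accelerated or not, are built from the step
$$y(\tilde x;M):=\operatorname{argmin}\Big\{\ell_f(x;\tilde x)+h(x)+\frac M2\|x-\tilde x\|^2: x\in\mathbb R^n\Big\},\tag{2}$$
where $\ell_f(\cdot;\tilde x)$ is the linearization of $f$ at $\tilde x$. Following Liang and Monteiro [14], we call $M>0$ a *good* curvature at $\tilde x$ if
$$\mathcal C(y(\tilde x;M);\tilde x)\le M,\qquad\text{where}\quad \mathcal C(y;\tilde x):=\frac{2[f(y)-\ell_f(y;\tilde x)]}{\|y-\tilde x\|^2}.\tag{3}$$
The smallest good curvature is the *local curvature*, denoted here by $M_{\rm loc}$. Paper [14] identifies it as the ideal choice of $M$, sets it aside as too expensive, and builds an accelerated composite gradient (ACG) method on an average of past curvatures instead. Its sequel [15] does the same. Neither paper quantifies the expense, and we have found no work that does.

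How expensive is it? When $f$ is convex and $h=0$, the good curvatures form a half-line and bisection locates $M_{\rm loc}$. A composite term changes this. Take $L\ge16$, $f(z)=Lz_2^2/2-z_1-z_2$ and $\tilde x=0$, and let $h$ be the indicator function of $[0,1]\times[0,L^{-1/2}]$. Test (3) reads $M\ge L/2$ when $M\ge\sqrt L$, and $1/M+M/L\ge1$ when $1\le M\le\sqrt L$. Thus $M=1$ is good, although no $M\in[2,L/2)$ is.

This paper gives matching upper and lower bounds on the cost of approximating $M_{\rm loc}$ within a constant factor. Let $\mu$ be a known lower bound on $M_{\rm loc}$, such as a strong convexity modulus of $f$, and let $\kappa:=L/\mu$. The first row below is classical, and the others are the main results.

| $f$ | $h$ | Oracle calls |
|---|---|---|
| convex | zero | $\mathcal O(\log\log\kappa)$ |
| convex | indicator of a Euclidean ball | $\Theta(\kappa^{1/4})$ |
| convex | indicator of a box, or $\ell_1$ penalty | $\Theta(\kappa^{1/3})$ |
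| convex | arbitrary | $\Theta(\kappa^{1/2})$ |
| lower curvature $m$ | arbitrary | $\Theta(\kappa^{1/2}+\sqrt{Lm}/\mu)$ |

The upper bounds are attained by deterministic methods, and the lower bounds hold for all randomized methods. The difficulty persists when the data are explicit. For a strongly convex quadratic over a polytope, it is NP-hard to approximate $M_{\rm loc}$, or the best decrease available from a step (2), even within a factor $2^n$. Hence one ideal step is NP-hard to compute on a problem that can itself be solved in polynomial time.

**Related works.** Searches along the projection arc go back to the exact rule of McCormick and Tapia [17] and the Armijo rule of Bertsekas [3]. Backtracking on test (3) is used in [1, 21], and refinements that seek smaller good curvatures appear in [4, 22]. These procedures find some good curvature, with no guarantee relative to the smallest one. Stepsizes matched to the curvature along the step are studied in [18] for $h=0$.

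Parametric solution paths of convex programs can have exponentially many pieces [8, 16], and the pieces of the projection arc are studied in [19]. The closest hardness result we know is by Disser and Skutella [5], who encode NP-hard problems in the paths followed by the simplex method and by parametric linear programs. Our reduction shares their idea of enumerating candidate solutions along a path. It uses folding inequalities of the kind found in [2, 11]. What is added here is control of the Euclidean geometry of the arc, which yields the sharp exponent of $\kappa$. Our proofs also use three classical devices: the non-uniform scan of Lipschitz optimization [6], cutting planes [10], and the hiding of a local perturbation from an oracle method [20].

**Definitions and notations.** The space $\mathbb R^n$ carries the Euclidean inner product and norm, and $e_1,\dots,e_n$ is its standard basis. The indicator function of a set $S$ is $I_S$, and $\operatorname{dist}(\cdot,S)$ is the distance to $S$. We write $a_+:=\max\{a,0\}$. A resolvent evaluation of $h$ returns $(I+\lambda\partial h)^{-1}(z)$ for given $z\in\mathbb R^n$ and $\lambda>0$. Constants in $\mathcal O$, $\Omega$ and $\Theta$ depend only on the approximation factor $\eta$ introduced in Section 2.

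**Organization of the paper.** Section 2 formulates the search problem, describes a method for it, and states the three main theorems. Section 3 compares the bounds with the costs of standard line searches and of solving (1). Sections 4, 5 and 6 prove the theorems. Section 7 lists open questions, and the appendix collects standard facts about the step (2).

## 2 The LCS method for computing the local curvature

This section states the assumptions and the search problem, describes a simple scanning method, and presents the main results.

We assume the following conditions:

- **(A1)** $h:\mathbb R^n\to(-\infty,\infty]$ is proper, lower semicontinuous and convex;
- **(A2)** $\nabla f$ is $L$-Lipschitz on $\mathbb R^n$ and $f+m\|\cdot\|^2/2$ is convex, where $0\le m\le L$;
- **(A3)** $\tilde x\in\operatorname{dom}h$ is not a stationary point of (1), and no good curvature at $\tilde x$ is smaller than a given $\mu>0$.

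Three comments are in order. First, (A3) implies that $y(\tilde x;M)\ne\tilde x$ for every $M>0$, so (3) is well defined. Second, every $M\ge L$ is good, and $y(\tilde x;\cdot)$ is continuous by Lemma A.1. Hence $M_{\rm loc}$ exists and lies in $[\mu,L]$. Third, if $f$ is $\mu$-strongly convex, then the second part of (A3) is automatic and $\kappa=L/\mu$ is the usual condition number.

Given $\eta>1$, we call $M>0$ an *$\eta$-approximate local curvature* if
$$\mathcal C(y(\tilde x;M);\tilde x)\le\eta M,\qquad M\le\eta M_{\rm loc}.\tag{4}$$
We call $M$ *$\eta$-good* if it satisfies the first inequality. By Lemma A.1(c), an $\eta$-good step decreases $\phi$ by at least $(1-\eta/2)M\|y(\tilde x;M)-\tilde x\|^2$, so it is a descent step when $\eta<2$.

A method receives $(\tilde x,L,m,\mu,\eta)$. Each *oracle call* returns either $(f(z),\nabla f(z))$, or $h(z)$, or a resolvent evaluation of $h$, at arguments of the method's choice. The *complexity* of a class of instances with given $(L,m,\mu)$ is the least $Q$ such that some randomized method, using at most $Q$ calls, satisfies (4) with probability at least $1/2$ on every instance of the class. The dimension is unrestricted unless stated otherwise.

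---

**Local Curvature Scan (LCS)**

---

0. Let $\eta\in(1,2]$ and $(\tilde x,L,m,\mu)$ be given, and set $M_0=\mu$ and $k=0$;
1. compute $C_k=\mathcal C(y(\tilde x;M_k);\tilde x)$;
2. if $C_k\le\eta M_k$, then output $M_k$ and **stop**;
3. set
$$M_{k+1}=(1+\delta(M_k))M_k,\qquad\text{where}\quad \delta(M):=\frac{(\eta-1)M}{8\sqrt{L(m+M)}},\tag{5}$$
set $k\leftarrow k+1$, and go to step 1.

---

After one evaluation of $(f,\nabla f)$ at $\tilde x$, each iteration of LCS makes two oracle calls. The method is a backtracking procedure whose growth factor is very close to one when $M_k\ll L$. Our first result shows that this slow growth is optimal.

**Theorem 2.1.** *Let $\chi:=\sqrt{L(m+\mu)}/\mu$. The following statements hold:*

*(a) LCS stops within $55\chi/(\eta-1)$ iterations and outputs an $\eta$-good curvature $M\le M_{\rm loc}$;*

*(b) for every $\eta>1$ and all sufficiently large $\kappa$, the complexity of the instances satisfying (A1)–(A3) is $\Omega(\chi)$. This holds even if $n=2$, $\operatorname{dom}h$ is bounded, and $f$ is a quadratic known to the method.*

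The instances in (b) hide information in $h$. The second result treats common composite terms that are fully known to the method.

**Theorem 2.2.** *Let $m=0$ and $\eta>1$, and suppose that $h$ is given to the method. For all sufficiently large $\kappa$, the complexity is:*

*(a) $\Theta(\kappa^{1/4})$ for the class in which $h$ is the indicator function of a Euclidean ball;*

*(b) $\Theta(\kappa^{1/3})$ for the class in which $h$ is the indicator function of a box, and also for the class in which $h$ is a positive multiple of $\|\cdot\|_1$.*

*The upper bounds are attained by a deterministic method in every dimension. The lower bounds use $n=2$ in (a) and $n=\Theta(\kappa^{1/3})$ in (b).*

The third result involves no oracle. It uses the following consequence of the strong exponential time hypothesis (SETH) [9]: for no $\varepsilon>0$ can satisfiability of CNF formulas with $d$ variables be decided in time $2^{(1-\varepsilon)d}$ times a polynomial in the length of the formula.

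**Theorem 2.3.** *Let $f$ be a quadratic with $\mu I\preceq\nabla^2f\preceq LI$, and let $h=I_P$ for a polytope $P$ given by linear inequalities. All data, including $\tilde x$, $\mu$ and $L$, are rational. Let $D(M):=f(\tilde x)-f(y(\tilde x;M))$, and consider the following tasks:*

*(i) find an $\eta$-approximate local curvature;*

*(ii) find a number in $[M_{\rm loc}/\eta,\ \eta M_{\rm loc}]$;*

*(iii) find $M>0$ such that $D(M)\ge\eta^{-1}\sup_{M'>0}D(M')$.*

*Then, for each of these tasks:*

*(a) the task is NP-hard for every fixed rational $\eta>1$, and also for $\eta=2^n$;*

*(b) under SETH, for no fixed rational $\eta>1$ and $\varepsilon\in(0,1/2)$ can it be solved in time $\kappa^{1/2-\varepsilon}$ times a polynomial in the input length.*

We make two remarks on these results. First, the exponent in Theorem 2.3(b) is sharp for task (i). Indeed, LCS needs $\mathcal O(\sqrt\kappa)$ projections onto $P$. Each takes polynomial time [13] once the increments in (5) are rounded down to $\mu$ times a power of two, and this rounding changes the bound in Theorem 2.1(a) by at most a factor two. Second, all the lower bounds for (4) also apply to the stricter task of finding a good curvature $M\le\eta M_{\rm loc}$.

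## 3 Comparison with other methods

This section puts the bounds in context. The first subsection considers standard line searches, and the second considers methods that solve (1).

### 3.1 Backtracking and bisection

Let $f$ be convex, $h=0$ and $g=\nabla f(\tilde x)$. With $t=1/M$, test (3) becomes
$$\frac{f(\tilde x-tg)-f(\tilde x)}t\le-\frac{\|g\|^2}2.$$
The left side is nondecreasing in $t$. Hence backtracking by a factor $\eta$ from $\mu$ satisfies (4) after $\mathcal O(\log\kappa)$ trials, and bisection on $\log M$ does so after $\mathcal O(\log\log\kappa)$ trials.

Theorem 2.2 shows that this guarantee does not survive a single ball constraint in the plane. Any procedure limited to polylogarithmically many evaluations misses $M_{\rm loc}$ by an unbounded factor on some instances. The known convergence rates of backtracking methods are unaffected, since they only need a good curvature of order $L$.

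### 3.2 Methods that solve the SCO problem

If $f$ is $\mu$-strongly convex, an ACG method halves the optimality gap of (1) in $\mathcal O(\sqrt\kappa)$ iterations [21]. By Theorem 2.1, the search for the scalar $M_{\rm loc}$ has the same order of cost.

The nonconvex bound has a similar reading. A good step with $M=\mu$ and $M\|y(\tilde x;M)-\tilde x\|=\rho$ guarantees a decrease of $\rho^2/(2\mu)$. The leading term in the complexity of the accelerated inexact proximal method of [12] is $\sqrt{Lm}\,\Delta/\rho^2$, where $\Delta$ is the initial gap and $\rho$ is the stationarity tolerance. For $\Delta=\rho^2/\mu$, this equals $\sqrt{Lm}/\mu$.

Thus, for general $h$, the search uses up the advantage of the ideal step. This supports the decision in [14] not to perform it. For balls, boxes and $\ell_1$ penalties, the search is polynomially cheaper than $\sqrt\kappa$.

## 4 Proof of Theorem 2.1

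This section proves Theorem 2.1 after two preliminary lemmas. From now on, we write $g:=\nabla f(\tilde x)$ and
$$B(y):=f(y)-\ell_f(y;\tilde x),\quad x(t):=y(\tilde x;1/t),\quad r(t):=\|x(t)-\tilde x\|,\quad \tau(t):=\frac{r(t)^2}t.\tag{6}$$
We call $x(\cdot)$ the *arc*. It depends on $f$ only through $g$. In this notation,
$$1/t\text{ is }\eta\text{-good}\iff 2B(x(t))\le\eta\,\tau(t).\tag{7}$$

If $F\ge0$ has an $L'$-Lipschitz gradient on $\mathbb R^n$, then a gradient step with stepsize $1/L'$ shows that
$$\|\nabla F(y)\|^2\le2L'F(y)\qquad\forall y\in\mathbb R^n.\tag{8}$$
Multiplying $f$ and $h$ by a positive constant multiplies all curvatures by that constant. We may therefore normalize $\mu$ as we please in the lower bounds.

The first lemma limits how quickly the curvature can change along the arc.

**Lemma 4.1.** *Let $C(M):=\mathcal C(y(\tilde x;M);\tilde x)$. If $0<M'\le M$, then*
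$$\sqrt{C(M')+m}\le\sqrt{C(M)+m}+\sqrt{2L}\Big(\frac M{M'}-1\Big).$$

*Proof.* By (A2), the function $F:=B+m\|\cdot-\tilde x\|^2/2$ is nonnegative and has a $2L$-Lipschitz gradient. Hence (8) gives, for all $y,y'$,
$$2F(y')\le2F(y)+2\|\nabla F(y)\|\|y'-y\|+2L\|y'-y\|^2\le\Big(\sqrt{2F(y)}+\sqrt{2L}\,\|y'-y\|\Big)^2.$$
Take $y=y(\tilde x;M)$ and $y'=y(\tilde x;M')$. Then $2F(y)=(C(M)+m)\|y-\tilde x\|^2$, and likewise for $y'$. Lemma A.1 gives $\|y'-y\|\le(M/M'-1)\|y-\tilde x\|$ and $\|y-\tilde x\|\le\|y'-\tilde x\|$. The claim follows by taking square roots and dividing by $\|y'-\tilde x\|$. ∎

The second lemma is the standard counting argument behind all our oracle lower bounds.

**Lemma 4.2.** *Consider a reference instance and $J$ further instances with the same input. Suppose that:*

- *every oracle call has the reference answer on all but at most $\nu$ of the $J$ instances;*
- *every $M>0$ satisfies (4) for at most one of the $J$ instances.*

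*Then a randomized method that uses at most $Q$ calls, and succeeds with probability at least $1/2$ on each of the $J$ instances, has $\nu Q+1\ge J/2$.*

*Proof.* Fix the random seed and run the method on the reference instance for at most $Q$ calls. At most $\nu Q$ instances answer one of these calls differently. On all the others the run, and hence the output, is the same, so at most one of them is solved. Thus each seed solves at most $\nu Q+1$ instances. Averaging over the seed gives the claim. ∎

**Proof of Theorem 2.1.** (a) Let $\theta:=\eta-1\in(0,1]$. We show by induction that every $M_k$ generated by LCS satisfies $M_k\le M_{\rm loc}$. This holds for $k=0$ by (A3).

Assume it for $k$ and let $\delta_k:=\delta(M_k)$. Since $M_k\le L$, we have $\delta_k\le\theta/8$, and hence $M_{k+1}+m\le9(M_k+m)/8$. If $M_{\rm loc}\le M_{k+1}$, then Lemma 4.1 with $(M',M)=(M_k,M_{\rm loc})$ gives
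$$C_k\le M_{k+1}+2\delta_k\sqrt{2L(M_{k+1}+m)}+2L\delta_k^2\le\Big(1+\frac\theta8+\frac{3\theta}8+\frac\theta{32}\Big)M_k\le\eta M_k,$$
so LCS stops at iteration $k$. This completes the induction.

The function $\delta(\cdot)$ is increasing, and $\delta(2^i\mu)\ge2^{i/2}\delta(\mu)=2^{i/2}\theta/(8\chi)$. If $2^i\mu\le L$, then the interval $[2^i\mu,2^{i+1}\mu)$ contains at most $1+1/\delta(2^i\mu)\le2/\delta(2^i\mu)$ of the $M_k$. The number of iterations is therefore at most
$$\frac{16\chi}\theta\sum_{i\ge0}2^{-i/2}\le\frac{55\chi}\theta.$$

(b) Normalize $\mu=1$. Let $\lambda:=6\eta^2$ and $m':=m/4$, and assume $L\ge4\lambda$. On $\mathbb R^2$, take $\tilde x=0$ and
$$f(y):=-6y_1+\frac12\Big(\sqrt{\lambda+m'}\,y_1+\sqrt{L/2}\,y_2\Big)^2-\frac{m'}2y_1^2.$$
The eigenvalues of $\nabla^2f$ lie in $[-m',L]$, so (A2) holds. Moreover, $\mathcal C(y;0)=\lambda$ on the line $y_2=0$, and $\mathcal C(y;0)=0$ on the line $y_2=-\sigma y_1$, where
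$$\sigma:=\Big(\sqrt{\lambda+m'}-\sqrt{m'}\Big)\sqrt{\frac2L}\le\frac{\sqrt2\,\lambda}{\sqrt{L(\lambda+m')}}\le\frac{3\lambda}\chi.$$

Fix a $C^\infty$ function $\psi$ with compact support in the open unit disc such that $\psi(y)=y_2$ for $\|y\|\le1/2$. Let $K\ge1$ bound $\|\nabla^2\psi\|$, and set
$$s:=6K\sigma,\qquad J:=\lfloor1/(2s)\rfloor,\qquad u_j:=1+2js\quad(1\le j\le J).$$
Since $\chi\ge\sqrt\kappa$, for large $\kappa$ we have $s\le1/2$ and $J=\Omega(\chi)$. Also $u_j\in[1,2]$. Define
$$h_0(y):=\frac12\|y\|^2+I_{\{\|\cdot\|\le7\}}(y),\qquad h_j(y):=h_0(y)+6\sigma s\,\psi\Big(\frac{y-u_je_1}s\Big).$$
The Hessian of the added term has norm at most $6\sigma K/s=1$, so $h_j$ is convex.

The open discs $U_j$ with centers $u_je_1$ and radius $s$ are disjoint, and $h_j=h_0$ in a neighborhood of every point outside $U_j$. Hence, if a resolvent evaluation of $h_0$ returns a point outside $U_j$, the same evaluation of $h_j$ returns the same point. The first hypothesis of Lemma 4.2 therefore holds with $\nu=1$ and reference instance $(f,h_0)$.

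Now consider instance $(f,h_j)$. Let $M^{(j)}:=6/u_j-1\in[2,5]$ and $p_j:=(u_j,-\sigma u_j)$. Since $\|p_j-u_je_1\|\le2\sigma<s/2$, we have
$$g+\nabla h_j(p_j)+M^{(j)}p_j=-6e_1+6\sigma e_2+\frac6{u_j}p_j=0.$$
Thus $y(0;M^{(j)})=p_j$. As $\mathcal C(p_j;0)=0$, the curvature $M^{(j)}$ is good.

On the other hand, the step for $h_0$ is $6e_1/(1+M)$. Whenever this point lies outside $U_j$, it is also the step for $h_j$, and its curvature is $\lambda$. This applies to every $M<1$, so (A3) holds and $M_{\rm loc}\le5$.

If $M$ satisfies (4), then $\eta M\le5\eta^2<\lambda$, which forces $6e_1/(1+M)\in U_j$. This is possible for at most one $j$. Lemma 4.2 now gives the bound $\Omega(\chi)$. ∎

## 5 Proof of Theorem 2.2

This section first derives the upper bounds from the amount by which the velocity of the arc can vary. It then constructs matching hard instances. Throughout, $f$ is convex.

By Lemma A.1, the arc is Lipschitz on $[T,\infty)$ with constant $V:=r(T)/T$. We say that the arc has *variation order* $q$ if, for every $T>0$ and all finite sequences of points of differentiability $T<\sigma_1<\sigma_1'<\sigma_2<\sigma_2'<\cdots$,
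$$\sum_i\|x'(\sigma_i')-x'(\sigma_i)\|^q\le(7V)^q.\tag{9}$$

**Lemma 5.1.** *The arc has variation order $1$ in case (a) of Theorem 2.2, and variation order $2$ in case (b).*

*Proof.* (a) Let the ball have center $0$ and radius $\varrho$, and let $w(t):=\tilde x-tg$. There is $t_0\ge0$ such that $x(t)=w(t)$ for $t\le t_0$ and $x(t)=\varrho w(t)/\|w(t)\|$ for $t>t_0$. The norm $\|w(t)\|$ is increasing for $t>t_0$.

On $(t_0,\infty)$, the point $x(t)$ moves in one direction along a fixed circle through an angle of at most $\pi$. Its speed is a constant multiple of $\|w(t)\|^{-2}$, and so is nonincreasing. The total variation of $x'$ on $(T,\infty)$ is thus at most $2V$ from the jump at $t_0$, plus $V$ from the change of speed, plus $\pi V$ from the change of direction. The sum is less than $7V$.

(b) Subproblem (2) separates by coordinates. Applying Lemma A.1 to coordinate $j$ gives $|x_j'|\le V_j:=|x_j(T)-\tilde x_j|/T$ on $(T,\infty)$, and $\sum_jV_j^2=V^2$.

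For a box, $x_j(\cdot)$ is piecewise affine with at most one kink. For $h=\lambda\|\cdot\|_1$, we have
$$x_j(t)=\max\{0,\tilde x_j-t(g_j+\lambda)\}+\min\{0,\tilde x_j-t(g_j-\lambda)\},$$
which has at most two kinks. Hence coordinate $j$ contributes at most $2(2V_j)^2$ to the left side of (9) with $q=2$. The total is at most $8V^2$. ∎

The next lemma turns (9) into a search method. Each failed trial gives a cutting plane. To stay close to many such planes without being cut off, the arc would have to change its velocity many times.

**Lemma 5.2.** *If $h$ is known and the arc has variation order $q\in\{1,2\}$, then a deterministic method satisfies (4) using $\mathcal O(\kappa^{q/(2q+2)})$ oracle calls.*

*Proof.* We may assume $\eta\le2$. Let $\beta:=\sqrt\eta$. One call at $\tilde x$ reveals $g$, and hence the whole arc. The method examines the windows $(T,\beta T]$ with $T=\beta^{-i}/\mu$, in the order $i=1,2,\dots$. To *test* a stepsize $p$ means to evaluate $(f,\nabla f)$ at $x(p)$. The method outputs $1/p$ as soon as a test shows that $1/p$ is $\eta$-good.

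*The cuts.* Fix a window and set
$$V:=\frac{r(T)}T,\qquad\epsilon:=\frac{1-1/\beta}{2\sqrt{LT}}.$$
Suppose the test at a point $p$ of the window fails. By (7) and Lemma A.1(b),
$$2B(x(p))>\eta\,\tau(p)\ge\tau(T)=V^2T.$$
Since $B$ is convex with minimum value $0$, the unit vector $a_p:=\nabla B(x(p))/\|\nabla B(x(p))\|$ is well defined.

Let $t$ be a point of the window for which $1/t$ is good. Then $2B(x(t))\le\tau(t)\le\beta\tau(p)<2B(x(p))/\beta$. Convexity of $B$ and (8) give
$$\langle a_p,x(p)-x(t)\rangle\ge\frac{(1-1/\beta)B(x(p))}{\sqrt{2LB(x(p))}},$$
and therefore
$$\langle a_p,x(p)-x(t)\rangle\ge\epsilon VT.\tag{10}$$
Call a point $t$ of the window *alive* if it satisfies (10) for every $p$ tested so far in that window. The alive set can be determined without oracle calls. It contains every $t$ in the window for which $1/t$ is good.

*The search in one window.* In round $l=0,1,\dots$, split the window into $2^l$ equal half-open cells. Test the midpoint of each cell that contains an alive point at the start of the round. Move to the next window when no point is alive.

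Suppose round $l$ ends without success, and let $n_l$ be the number of its cells that still contain an alive point. Then round $l+1$ makes at most $2n_l$ tests. Each of these $n_l$ cells contains a tested midpoint $p$ and an alive point $t$, with $|p-t|\le2^{-l}T$. By (10) and the Lipschitz bound on the arc, we have $t\ne p$, and $n_l=0$ if $2^l\epsilon>1$.

Now let $2^l\epsilon\le1$, and choose one alive point in each of the $n_l$ cells. Suppose that at least half of them lie to the left of their midpoints; the other case is symmetric. List those pairs as $t_1<p_1<t_2<p_2<\cdots$.

Inequality (10) for $(p_i,t_i)$ gives a point $\sigma_i\in(t_i,p_i)$ with $\langle a_{p_i},x'(\sigma_i)\rangle\ge2^l\epsilon V$. For every $i$ except the last, inequality (10) for $(p_i,t_{i+1})$ gives a point $\sigma_i'\in(p_i,t_{i+1})$ with $\langle a_{p_i},x'(\sigma_i')\rangle<0$. Hence $\|x'(\sigma_i')-x'(\sigma_i)\|\ge2^l\epsilon V$. By (9), it follows that $(n_l/2-1)(2^l\epsilon)^q\le7^q$, and so
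$$n_l\le\min\Big\{2^l,\ 4\Big(\frac7{2^l\epsilon}\Big)^q\Big\}.\tag{11}$$

*Conclusion.* Every window is finished after finitely many rounds. The point $1/M_{\rm loc}$ always stays alive in its window, so the method stops in that window or an earlier one. Its output is $\eta$-good and at most $\beta M_{\rm loc}$.

Every visited window has $\beta T\ge1/L$, so $\epsilon<1$. Summing (11) over $l$, with the sum split at $2^l=\epsilon^{-q/(q+1)}$, bounds the number of tests in that window by
$$\mathcal O\big(\epsilon^{-q/(q+1)}\big)=\mathcal O\big((LT)^{q/(2q+2)}\big).$$
Since $LT=\beta^{-i}\kappa$, summing over the windows proves the lemma. ∎

The last lemma hides one point of the arc from the oracle for $f$, wherever in $\mathbb R^n$ the queries are made.

**Lemma 5.3.** *Let $g\in\mathbb R^n$, and let $K_0$ be a closed convex set containing $\tilde x$. Let $\{p_j\}$ be a finite family of points such that the mean of any $\nu+1$ distinct members lies in $K_0$. Let $K_j$ be the closed convex hull of $K_0\cup\{p_j\}$. For these $j$ and for $j=0$, define*
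$$f_j(y):=\langle g,y\rangle+\frac L2\operatorname{dist}(y,K_j)^2.$$
*Then:*

*(a) each $f_j$ is convex, has an $L$-Lipschitz gradient, and satisfies $\nabla f_j(\tilde x)=g$;*

*(b) $1/t$ is $\eta$-good for $f_j$ if and only if $L\operatorname{dist}(x(t),K_j)^2\le\eta\,\tau(t)$;*

*(c) at every $z\in\mathbb R^n$, the value and gradient of $f_j$ equal those of $f_0$ for all but at most $\nu$ indices $j$.*

*Proof.* Part (a) is standard, and (b) follows from (7). For (c), let $\bar z$ be the projection of $z$ onto $K_0$. The affine function $\langle z-\bar z,\cdot-\bar z\rangle$ is nonpositive on $K_0$. By the assumption on means, it is positive at no more than $\nu$ of the $p_j$. For every other $j$ it is nonpositive on $K_j$, so $\bar z$ is also the projection of $z$ onto $K_j$. ∎

**Proof of Theorem 2.2.** The upper bounds follow from Lemmas 5.1 and 5.2. For the lower bounds, we apply Lemma 4.2 to families given by Lemma 5.3.

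(a) Let $h$ be the indicator function of the unit disc, and take $\tilde x=e_1$, $g=-e_2$, $\mu=1$ and $L=\kappa$. Then $x(t)=(\cos\vartheta,\sin\vartheta)$ with $\vartheta=\arctan t$. Since $r(t)\le\min\{t,2\}$, we have $\tau(t)\le2$.

Let $s:=(20\eta/\kappa)^{1/4}$, and take $\kappa$ so large that $s\le\pi/20$ and $\tan s\le\tan(\pi/8)/\eta$. Let $K_0$ be the convex hull of $e_1$ and the disc of radius $\cos s$ centered at $0$. Choose $J=\Omega(1/s)$ angles $\vartheta_j\in[\pi/8,\pi/5]$ spaced $2s$ apart, and let $p_j:=(\cos\vartheta_j,\sin\vartheta_j)$. The midpoint of two distinct $p_j$ has norm at most $\cos s$, so Lemma 5.3 applies with $\nu=1$.

Consider $f_j$. The curvature $1/\tan\vartheta_j$ is good because $p_j\in K_j$. If $\vartheta\ge s$ and $|\vartheta-\vartheta_j|\ge s$, then $\langle x(t),\cdot\rangle\le\cos s$ on $K_j$. Hence
$$L\operatorname{dist}(x(t),K_j)^2\ge\kappa(1-\cos s)^2\ge\frac{\kappa s^4}9>2\eta,$$
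and $1/t$ is not $\eta$-good. This covers every $t\ge1$, so (A3) holds.

If $1/t$ satisfies (4), then $t\ge\tan(\pi/8)/\eta$, so $\vartheta\ge s$. It follows that $|\vartheta-\vartheta_j|<s$, which determines $j$. Lemma 4.2 gives the bound $\Omega(\kappa^{1/4})$.

(b) Let
$$n:=\big\lfloor(\kappa/(100\eta))^{1/3}\big\rfloor,\qquad\mu:=1/n,\qquad L:=\kappa/n\ge100\eta n^2,\qquad\tilde x:=(1,2,\dots,n).$$
Take either $h=I_{[0,n]^n}$ and $g=(1,\dots,1)$, or $h=\|\cdot\|_1$ and $g=0$. In both cases $x_i(t)=(i-t)_+$, and
$$\tau(t)=\sum_{i=1}^n\frac{\min\{t,i\}^2}t\le\sum_{i=1}^ni\le n^2.$$

With the convention $y_0=0$, define the affine functions
$$\Lambda_i(y):=y_{i-1}-2y_i+y_{i+1}\quad(1\le i<n),\qquad\Lambda_n(y):=1+y_{n-1}-y_n.$$
They vanish at $\tilde x$, their gradients have norm at most $\sqrt6$, and
$$\Lambda_i(x(t))=\big(1-|\min\{t,n\}-i|\big)_+.$$
Let $K_0:=\{y:\Lambda_i(y)\le1/4\text{ for all }i\}$, and let $p_j:=x(j)$ for the integers $j\in[\eta,n-1]$. There are $\Omega(\kappa^{1/3})$ such integers. Since $\Lambda_i(p_j)$ equals $1$ if $i=j$ and $0$ otherwise, Lemma 5.3 applies with $\nu=3$.

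Consider $f_j$. The curvature $1/j$ is good. If $t\ge1$ and $|t-j|\ge1/2$, then $\Lambda_i(x(t))\ge1/2$ for some $i\ne j$, whereas $\Lambda_i\le1/4$ on $K_j$. Hence
$$L\operatorname{dist}(x(t),K_j)^2\ge\frac L{96}>\eta n^2,$$
and $1/t$ is not $\eta$-good. This covers every $t\ge n$, so (A3) holds.

If $1/t$ satisfies (4), then $t\ge j/\eta\ge1$. It follows that $|t-j|<1/2$, which determines $j$. Lemma 4.2 gives the bound $\Omega(\kappa^{1/3})$. ∎

## 6 Proof of Theorem 2.3

This section builds a polytope whose projection arc passes through all truth assignments of a CNF formula. One coordinate of the arc records whether the current assignment satisfies the formula.

Fix a formula with $d\ge1$ variables. We may assume that each clause has at most $d$ literals. Let
$$N:=2^{d+1},\qquad R:=10d,\qquad b_i:=2^{d+1-i}\quad(0\le i\le d+1).$$
Write the points of $\mathbb R^{d+3}$ as $y=(Ru,z_0,\dots,z_{d+1})$, and let $s_i:=z_{i-1}-b_i$ for $1\le i\le d$. For a clause $\mathcal K$, let $v_{\mathcal K}$ be the sum over its literals of $(z_i+s_i)/2$ if the literal is variable $i$, and of $(z_i-s_i)/2$ if it is the negation of variable $i$.

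Let $P$ be the polytope defined by $0\le u\le2N$, by $z_i\le b_i$ for all $i$, and by
$$z_0\ge(u-N)_+,\qquad z_i\ge|s_i|\quad(1\le i\le d),\qquad z_{d+1}\ge\max\Big\{0,\ 1-z_0,\ \max_{\mathcal K}(1-v_{\mathcal K})\Big\}.\tag{12}$$
For $u\in[0,2N]$, let $\Gamma(u)=(Ru,z_0(u),\dots,z_{d+1}(u))$ be the point at which all relations in (12) are equalities. By induction, $0\le z_i(u)\le b_i$ for $i\le d$. At $\Gamma(u)$ we have $(z_i\pm s_i)/2=(\pm s_i)_+\ge0$, so also $0\le z_{d+1}(u)\le1$. Hence $\Gamma(u)\in P$. We take $h:=I_P$ and $\tilde x:=\Gamma(0)$.

**Lemma 6.1.** *The following statements hold:*

*(a) the functions $z_i(\cdot)$ are piecewise affine and constant on $[0,N]$, where $z_{d+1}=1$. They are $1$-Lipschitz for $i\le d$, and $z_{d+1}(\cdot)$ is $d$-Lipschitz;*

*(b) if the formula is unsatisfiable, then $z_{d+1}(u)=1$ for all $u$;*

*(c) if it is satisfiable, then $z_{d+1}(u_*)=0$ for some $u_*\in(N,2N)$.*

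*Proof.* (a) This follows directly from (12).

(b) Given $u$, set variable $i$ to true if and only if $s_i>0$. Some clause $\mathcal K$ is violated by this assignment, and it has $v_{\mathcal K}=0$.

(c) Encode a satisfying assignment by signs $\varepsilon_i=\pm1$, with $+1$ for true. Set $z_d:=1$ and $z_{i-1}:=b_i+\varepsilon_iz_i$ for $i=d,\dots,1$. By backward induction, $1\le z_i\le b_i-1$ for $0\le i\le d$. These are the coordinates of $\Gamma(u_*)$ for $u_*:=N+z_0$, and $s_i=\varepsilon_iz_i$. Every true literal contributes at least $1$ to its clause, and $z_0\ge1$. Hence $z_{d+1}(u_*)=0$. ∎

We next choose $g$ so that the arc follows $\Gamma$. Define it by
$$\langle g,y\rangle:=-Gu+\sum_{i=0}^{d+1}c_iz_i,$$
where
$$G:=4R^2N,\qquad c_i:=24d(d+1-i)b_i\quad(0\le i\le d),\qquad c_{d+1}:=12.$$
Call a vector $p=(p_0,\dots,p_{d+1})$ *admissible* if $|p_i-c_i|\le6b_i$ for all $i$.

**Lemma 6.2.** *Every admissible $p$ has positive entries and satisfies*
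$$\sum_{i=0}^dp_i+d\,p_{d+1}<\frac G2.\tag{13}$$
*Moreover, for every $y=(Ru,z)\in P$,*
$$\sum_{i=0}^{d+1}p_i\,(z_i-z_i(u))\ge0.\tag{14}$$

*Proof.* We have $6\le p_{d+1}\le18$. Let $i\le d$. The identity $\sum_{l=1}^{k-1}l2^l=(k-2)2^k+2$ with $k=d+1-i$ gives
$$c_i-\sum_{i<j\le d}c_j=24d(2b_i-2)\ge24d\,b_i.$$
Also $6\sum_{i\le j\le d}b_j<12b_i$ and $d\,p_{d+1}\le9d\,b_i$. Since $24d>12+9d$, we obtain
$$p_i>\sum_{i<j\le d}p_j+d\,p_{d+1}\qquad(0\le i\le d).\tag{15}$$
Positivity follows by backward induction. By (15) with $i=0$, the left side of (13) is less than $2p_0\le108d^2N<G/2$.

To prove (14), let $\xi_i:=z_i-z_i(u)$. For $i\le d$, let $w_i\ge0$ be the slack of $y$ in the inequality for $z_i$ in (12). Let $E_i:=w_0+\dots+w_i$ and $E_{-1}:=0$. Then $\xi_0=w_0$, and $|\xi_i-w_i|\le|\xi_{i-1}|$ for $1\le i\le d$. Hence
$$|\xi_i|\le E_i,\qquad\xi_i\ge w_i-E_{i-1}\qquad(0\le i\le d).$$
Each literal's contribution differs between $y$ and $\Gamma(u)$ by at most $E_d$, and so does $z_0$. Therefore $\xi_{d+1}\ge-dE_d$. Combining these bounds with (15), we get
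$$\sum_{i=0}^{d+1}p_i\xi_i\ge\sum_{i=0}^dw_i\Big(p_i-\sum_{i<j\le d}p_j-d\,p_{d+1}\Big)\ge0.\qquad∎$$

The next lemma identifies the arc. Let
$$\Psi_M(y):=\langle g,y-\tilde x\rangle+\frac M2\|y-\tilde x\|^2.$$
For any $f$ with $\nabla f(\tilde x)=g$, the step $y(\tilde x;M)$ is the minimizer of $\Psi_M$ over $P$. Denote its first coordinate by $Ru(M)$.

**Lemma 6.3.** *The following statements hold:*

*(a) for every $M>0$, we have $y(\tilde x;M)=\Gamma(u(M))$ and*
$$M\|y(\tilde x;M)-\tilde x\|^2\le-\langle g,y(\tilde x;M)-\tilde x\rangle\le6R^2Nu(M),\qquad Mu(M)\le6N;\tag{16}$$

*(b) the function $u\mapsto\Psi_1(\Gamma(u))$ is strictly decreasing on $[0,2N]$;*

*(c) every $u\in[N,2N]$ equals $u(M)$ for some $M\in[1,6]$.*

*Proof.* (a) Let $y:=y(\tilde x;M)$ and $u:=u(M)$. Lemma 6.2 with $p=c$ and Lemma 6.1(a) give
$$\langle g,y-\tilde x\rangle\ge\langle g,\Gamma(u)-\tilde x\rangle\ge-\frac32Gu=-6R^2Nu.$$
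Together with Lemma A.1(c) and $\|y-\tilde x\|\ge Ru$, this proves (16).

In particular, $u\le N$ or $M\le6$. The $z$-part of $\nabla\Psi_M(\Gamma(u))$ has entries $p_i=c_i+M(z_i(u)-z_i(0))$. It is admissible in both cases, because $p=c$ in the first and $|z_i(u)-z_i(0)|\le b_i$ in the second. By convexity of $\Psi_M$ and (14), we get $\Psi_M(y)\ge\Psi_M(\Gamma(u))$. The minimizer is unique, so $y=\Gamma(u)$.

(b) For $M=1$, the vector $p$ above is admissible for every $u$. By (13) and Lemma 6.1(a), the derivative of $\Psi_1(\Gamma(u))$ is less than $-G+R^2u+G/2\le0$ at all but finitely many $u$.

(c) Parts (a) and (b) give $u(1)=2N$, and (16) gives $u(6)\le N$. The function $u(\cdot)$ is continuous by Lemma A.1(a). ∎

**Proof of Theorem 2.3.** Define
$$\Lambda(y):=\frac{u-z_0}N+z_{d+1}-1,\qquad W:=25\eta^2R^2N^2,\qquad f:=\Psi_1+\frac W2\Lambda^2.$$
Since $\Lambda(\tilde x)=0$, we have $f(\tilde x)=0$ and $\nabla f(\tilde x)=g$. Since $\|\nabla\Lambda\|^2\le2$, we may take
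$$\mu=1,\qquad L=\kappa=1+2W=1+20000\,\eta^2d^2\,4^d.\tag{17}$$
The point $\tilde x$ is not stationary because $u(1)=2N$. Hence $u(M)>0$ for all $M$. Moreover,
$$\mathcal C(y;\tilde x)=1+\frac{W\Lambda(y)^2}{\|y-\tilde x\|^2},\qquad\Lambda(\Gamma(u))=\min\Big\{\frac uN,1\Big\}+z_{d+1}(u)-1.$$

*The first half of the arc.* Suppose $u(M)<N$. On $[0,N]$ we have $\Psi_M(\Gamma(u))=-Gu+MR^2u^2/2$, so $u(M)=4N/M$. With $\lambda:=1+25\eta^2$, it follows that
$$\mathcal C(y(\tilde x;M);\tilde x)=\lambda,\qquad D(M)=\frac{16R^2N^2}M\Big(1-\frac\lambda{2M}\Big)\le\frac{8R^2N^2}\lambda<\frac{R^2N^2}\eta.\tag{18}$$
This holds whether or not the formula is satisfiable. By (16), it applies to $M=\lambda$, so $\sup D>0$.

*Satisfiable formulas.* By Lemmas 6.1(c) and 6.3(c), some $M_*\in[1,6]$ has $y(\tilde x;M_*)=\Gamma(u_*)$, and $\Lambda$ vanishes at this point. Its curvature is $1\le M_*$, so $M_{\rm loc}\le6$. Every answer to task (i) or (ii) is therefore at most $6\eta$.

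By Lemma 6.3(b),
$$D(M_*)=-\Psi_1(\Gamma(u_*))\ge-\Psi_1(\Gamma(N))=\frac72R^2N^2.$$
In view of (18), every answer $M$ to task (iii) has $u(M)\ge N$. By (16), it satisfies $M\le6$.

*Unsatisfiable formulas.* Suppose $u(M)\ge N$, and let $y:=y(\tilde x;M)$. Then $\Lambda(y)=1$ by Lemma 6.1(b), and (16) gives
$$\eta M\|y-\tilde x\|^2\le12\eta R^2N^2<W,\qquad D(M)\le12R^2N^2-\frac W2<0.$$
Thus $M$ is not $\eta$-good, and its step does not decrease $f$.

By (18), every $\eta$-good $M$ therefore satisfies $M\ge\lambda/\eta>25\eta$, and $M_{\rm loc}\ge\lambda>25\eta^2$. So every answer to task (i) or (ii) exceeds $25\eta$. Every answer to task (iii) has $D(M)>0$, and hence $M>\lambda/2>13$ by (18).

*Conclusion.* For each task, comparing the answer with a fixed threshold decides satisfiability. The instance has $n=d+3$ variables. It can be written down in time polynomial in the length of the formula, both for fixed $\eta$ and for $\eta=2^n$. This proves (a).

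For fixed $\eta$, relation (17) shows that $\kappa^{1/2-\varepsilon}$ is at most $2^{(1-2\varepsilon)d}$ times a polynomial in $d$. An algorithm as in (b) would therefore contradict SETH. ∎

## 7 Concluding remarks

This paper has measured the cost of the ideal curvature singled out in [14]. For convex $f$, that cost is governed by how much the velocity of the arc can vary. Variation orders $1$ and $2$ give the exponents $1/4$ and $1/3$, and an arbitrary composite term gives $1/2$. Under SETH, the last exponent persists for explicit strongly convex quadratic programs.

Three questions remain open. First, the exponents for the spectraplex, the Fantope and the nuclear norm, all of which occur in the experiments of [14], are not determined here. Lemma 5.2 reduces an upper bound for them to an estimate of the form (9). Second, Theorem 2.2 assumes convexity, and the sharp dependence on $m$ for balls and boxes is unknown. Third, our lower bounds concern a single prox-center. It is unknown whether the cost of the search can be amortized over the successive prox-centers of an ACG method.

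## References

[1] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2, 2009.

[2] A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Math. Oper. Res.*, 26, 2001.

[3] D. P. Bertsekas. On the Goldstein–Levitin–Polyak gradient projection method. *IEEE Trans. Automat. Control*, 21, 1976.

[4] J. V. Cavalcanti, L. Lessard, and A. C. Wilson. Adaptive backtracking line search. *ICLR*, 2025.

[5] Y. Disser and M. Skutella. The simplex algorithm is NP-mighty. *SODA*, 2015.

[6] Yu. G. Evtushenko. Numerical methods for finding global extrema (case of a non-uniform mesh). *USSR Comput. Math. Math. Phys.*, 11, 1971.

[7] E. M. Gafni and D. P. Bertsekas. Two-metric projection methods for constrained optimization. *SIAM J. Control Optim.*, 22, 1984.

[8] B. Gärtner, M. Jaggi, and C. Maria. An exponential lower bound on the complexity of regularization paths. *J. Comput. Geom.*, 3, 2012.

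[9] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *J. Comput. System Sci.*, 62, 2001.

[10] J. E. Kelley. The cutting-plane method for solving convex programs. *J. SIAM*, 8, 1960.

[11] V. Klee and G. J. Minty. How good is the simplex algorithm? In *Inequalities III*. Academic Press, 1972.

[12] W. Kong, J. G. Melo, and R. D. C. Monteiro. Complexity of a quadratic penalty accelerated inexact proximal point method for solving linearly constrained nonconvex composite programs. *SIAM J. Optim.*, 29, 2019.

[13] M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Comput. Math. Math. Phys.*, 20, 1980.

[14] J. Liang and R. D. C. Monteiro. An average curvature accelerated composite gradient method for nonconvex smooth composite optimization problems. *SIAM J. Optim.*, 31, 2021. arXiv:1909.04248.

[15] J. Liang and R. D. C. Monteiro. Average curvature FISTA for nonconvex smooth composite optimization problems. arXiv:2105.06436.

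[16] J. Mairal and B. Yu. Complexity analysis of the Lasso regularization path. *ICML*, 2012.

[17] G. P. McCormick and R. A. Tapia. The gradient projection method under mild differentiability conditions. *SIAM J. Control*, 10, 1972.

[18] A. Mishkin, A. Khaled, Y. Wang, A. Defazio, and R. M. Gower. Directional smoothness and gradient methods: convergence and adaptivity. *NeurIPS*, 2024.

[19] H. Mortagy, S. Gupta, and S. Pokutta. Walking in the shadow: a new perspective on descent directions for constrained minimization. *NeurIPS*, 2020.

[20] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[21] Yu. Nesterov. Gradient methods for minimizing composite functions. *Math. Program.*, 140, 2013.

[22] K. Scheinberg, D. Goldfarb, and X. Bai. Fast first-order methods for composite convex optimization with backtracking. *Found. Comput. Math.*, 14, 2014.

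## A A technical result

The facts below are standard (see, e.g., [7, 21]), and are proved here for completeness. The notation is that of (6).

**Lemma A.1.** *Assume (A1) and let $\tilde x\in\operatorname{dom}h$. For all $t,t'>0$:*

*(a) $\|x(t')-x(t)\|\le|t'-t|\,r(t)/t$;*

*(b) $r(t)$ is nondecreasing and $r(t)/t$ is nonincreasing. Consequently, $(t/t')\tau(t)\le\tau(t')\le(t'/t)\tau(t)$ whenever $t\le t'$;*

*(c) $\langle g,x(t)-\tilde x\rangle+h(x(t))-h(\tilde x)\le-\tau(t)$.*

*Proof.* Let $w:=x(t)-\tilde x$ and $w':=x(t')-\tilde x$. The optimality condition of (2) is $-g-w/t\in\partial h(x(t))$. Evaluating the subgradient inequality at $\tilde x$ gives (c).

Monotonicity of $\partial h$ gives $\langle w'/t'-w/t,\,w'-w\rangle\le0$, or equivalently,
$$\|w'-w\|^2\le\Big(\frac{t'}t-1\Big)\langle w,w'-w\rangle.$$
Part (a) follows from the Cauchy–Schwarz inequality.

If $t<t'$, the same inequality gives $\langle w,w'-w\rangle\ge0$, so $r(t')\ge r(t)$. Part (a) and the triangle inequality give $r(t')\le(t'/t)r(t)$. The bounds on $\tau$ follow from these two inequalities. ∎
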